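# On the fastest possible convergence for a non-stationary two-processor heterogeneous system

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper concerns a Markovian queue with a fast and a slow processor. The arrival intensity $\lambda(t)$ and the service intensities $\mu_1(t)\ge\mu_2(t)$ are periodic. Transient probabilities for this model were studied in [1, 4]. Zeifman, Satin, Kiseleva, Panfilova and Korolev [9] obtained exponential convergence bounds by the logarithmic norm method of [5, 8], and catastrophes and repairs were added in [2].

Such bounds guarantee a certain rate of convergence. We ask how large the rate can be, and hence how far any bound of this kind can be improved. Denote means over a period by an asterisk and put $\mu=\mu_1+\mu_2$. We prove that, if $0<\lambda_*<\mu_*$, the rate never exceeds
$$
\bar\beta=\min\Big\{\lambda_*+\mu_{2*},\ \ \frac{\mu_{1*}+3\mu_{2*}}4,\ \ \big(\sqrt{\mu_*}-\sqrt{\lambda_*}\big)^2\Big\}. \tag{1}
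$$

We then optimize over all periods and all profiles of the three intensities with given means. The supremum of the rate equals $\bar\beta$ outside an explicit interval of loads. Inside that interval we determine it only to within 5%. If the arrival intensity is also free, the supremum is exactly $(\mu_{1*}+3\mu_{2*})/4$ for all mean service intensities.

For constant intensities, the last term of (1) is the classical decay parameter of the $M/M/1$ queue, and of the $M/M/2$ queue with load at least $1/9$, see [7]. The first term is elementary. The main difficulty is the middle term. Its proof uses a concave Lyapunov function, an idea known for positive switching systems under the name of an antinorm [6].

Remark 2 of [9] suggests that periodic terms do not affect the rate of convergence. Our examples show that at light load they can increase it by an arbitrarily large factor. For suitable means, interchanging two phases of the period takes the rate from almost $\bar\beta$ to almost zero.

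## 2 Description of the model

Jobs arrive in a Poisson stream and take the main (fast) processor if it is free, otherwise the backup processor, and otherwise wait. The states are $00,10,01,11,12,\dots$, where $1n$ with $n\ge1$ means that $n+1$ jobs are present.

A *schedule* is a triple of bounded measurable nonnegative functions $\lambda,\mu_1,\mu_2$ with a common period $T$ and with $\mu_2\le\mu_1$. Period $T$ is equivalent to period 1 with intensities multiplied by $T$. Put
$$
\nu=\mu_1-\mu_2,\qquad \rho=\lambda_*/\mu_*,\qquad \eta=\nu_*/\mu_*,\qquad \kappa=(\mu_{1*}+3\mu_{2*})/4 .
$$
The *rate of convergence* $\beta$ is the supremum of all $\gamma$ such that $\|\mathbf p^*(t)-\mathbf p^{**}(t)\|_1=O(e^{-\gamma t})$ for the state distributions started from any two fixed states.

Let $v_n$ be the difference between the probabilities, under $\mathbf p^*$ and $\mathbf p^{**}$, of having more than $n$ jobs. Let $w$ be the corresponding difference for a busy backup processor. The triangular transformation of [9] gives
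$$
\begin{aligned}
v_0'&=-(\lambda+\mu_1)v_0+\nu w+\mu_2v_1,\\
w'&=\lambda v_0-(\lambda+\mu_2)w+\mu_2v_2,\\
v_n'&=\lambda v_{n-1}-(\lambda+\mu)v_n+\mu v_{n+1},\qquad n\ge1 .
\end{aligned} \tag{2}
$$
With $u=(v_0,w,v_1,v_2,\dots)$, write this as $u'=(\lambda A+\nu F+\mu_2M)u$. Here $A$ describes arrivals, $F$ the fast processor working alone, and $M$ both processors working at unit speed. The Cauchy operator $U(t,s)$ of (2) is nonnegative.

For $\delta\ge1$ put
$$
\|u\|_\delta=|w|+\sum_{n\ge0}\delta^n|v_n|,\qquad \psi(\delta)=(1-1/\delta)\mu_*-(\delta-1)\lambda_* .
$$
Then $\sup_i|u_i|\le\|\mathbf p^*-\mathbf p^{**}\|_1\le2\|u\|_\delta$. Consecutive initial states correspond to unit vectors $u(0)$. For $0<\rho<1$, the maximum of $\psi$ is $(\sqrt{\mu_*}-\sqrt{\lambda_*})^2$, attained at $\delta_*=\rho^{-1/2}$.

## 3 Bounds on the rate of convergence

**Lemma 1.** *If $\gamma<\min\{\beta,\psi(\delta)\}$, then $\|U(t,0)\|_\delta=O(e^{-\gamma t})$.*

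*Proof.* Let $U_0$ be the Cauchy operator of the last line of (2) with $v_0$ replaced by zero. Weighted column sums give $\|U_0(t,s)\|_\delta\le Ce^{-\psi(\delta)(t-s)}$.

Let $e$ be the unit vector of $v_0$ or of $w$. For $0\le s\le T$ we have $U(s,0)e\ge ce$ with $c>0$, so $0\le U(t,s)e\le c^{-1}U(t,0)e$. By periodicity, the first two coordinates of $U(t,s)e$ are $O(e^{-\gamma(t-s)})$ uniformly in $s$. Variation of constants in the last line of (2) extends this bound to $\|U(t,s)e\|_\delta$.

If the first two coordinates of $u$ vanish, then
$$
U(t,0)u=U_0(t,0)u+\int_0^tU(t,s)K(s)U_0(s,0)u\,ds,
$$
where $Ku=\mu_2(v_1,v_2,0,\dots)$. The two preceding bounds complete the proof. ∎

**Lemma 2.** *If $0<\rho<1$, then $\beta\le\lambda_*+\mu_{2*}$ and $\beta\le\psi(\delta_*)$.*

*Proof.* Nonnegative solutions satisfy $w'\ge-(\lambda+\mu_2)w$, which gives the first bound.

Consider the walk with upward intensity $\delta_*\lambda(t)$ and downward intensity $\mu(t)/\delta_*$. If $t$ is a multiple of $T$, then $e^{\psi(\delta_*)t}\delta_*^{\,j-n}U_0(t,0)_{jn}$ is the probability that it goes from $n$ to $j$ without visiting zero. Its mean displacement is bounded and its variance is $O(t)$.

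Take $n=\lceil C\sqrt t\,\rceil$ with $C$ large. By Kolmogorov's inequality, the walk stays in $[1,2n]$ up to time $t$ with probability at least $1/2$. The solution started from the unit vector of $v_0$ has $v_n(T)\ge c(\lambda_*T)^n/n!$. Hence
$$
\max_jv_j(T+t)\ge\frac{v_n(T)}{4n\,\delta_*^{\,n}}e^{-\psi(\delta_*)t}\ge e^{-\psi(\delta_*)t-o(t)} .\qquad∎
$$

It remains to prove $\beta\le\kappa$. For the rest of this section, $u(t)$ corresponds to the initial states $01$ and $00$. Thus $u(0)=(1,1,0,\dots)$, and $v_0,w>0$ at all times. Put
$$
d=w-v_0,\qquad r=\max\{d/v_0,0\}.
$$

**Lemma 3.** *For each $t$ there is a finite nonnegative measure $\phi$ with compact support in $[0,\infty)$ such that*
$$
v_{n+1}=\int\frac{x^n}{n!}\,\phi(dx),\qquad n\ge0. \tag{3}
$$
*Moreover,*
$$
v_n\ge v_0r^n/n!,\qquad n\ge1. \tag{4}
$$

*Proof.* The vector $q=(v_1,v_2,\dots)$ satisfies
$$
q'=(\lambda R+\mu L)q-(\lambda+\mu)q+\lambda v_0e_1,
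$$
where $R$ and $L$ are the right and left shifts. In the representation (3), $e_1$ is the unit mass at zero, $e^{aR}$ translates $\phi$ by $a$, and $L$ replaces $\phi$ by $\phi((x,\infty))\,dx$. The perturbation series in $\mu L$ therefore gives (3), with support in $[0,\int_0^t\lambda]$.

Put $g_0=0$ and $g_n=v_0r^n-n!\,v_n$, so that $g_n(0)=0$. We prove $g_n\le0$ by induction. It suffices to show that the derivatives of $g_n$ along $A$, $F$ and $M$ are nonpositive whenever $g_n>0$, in which case $r>0$.

The derivative along $A$ is $ng_{n-1}-g_n$, and that along $F$ is at most $-g_n$. Along $M$ we have $g_1'=-v_2-g_1$ and
$$
(v_0r^n)'=nr^{n-1}(v_2-v_1)-(n-1)r^nv_1-r^nv_0 .
$$
For $n\ge2$, integrate the inequality $(n-1)xr^{n-2}\le x^{n-1}+(n-2)r^{n-1}$ against $\phi$. Since $n!\,v_n<r^nv_0\le r^{n-1}v_1$, this gives $nv_2\le(n-1)rv_1$. Hence $(v_0r^n)'\le-2r^nv_0$, and $g_n'\le-2g_n$. ∎

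We now construct the Lyapunov function. For $N\ge0$ let $\pi_k=e^{-N}N^k/k!$, with $\pi_k=0$ for $k<0$. Put
$$
a_j=\sum_{n\ge1}v_n\pi_{n-j},\qquad \Sigma=\sum_{j\ge1}(3/2)^{j-1}a_j,\qquad S_N(u)=w-d\pi_0+\Sigma,
$$
and define
$$
V(u)=\min_{N\ge0}e^{N/4}S_N(u).
$$
The linear functionals $S_N$ satisfy $S_N(u)=S_0(e^{NF}u)$. So $V$ anticipates the most effective run of the fast processor alone. Substitution in (2) gives
$$
S_N(Fu)=\partial_NS_N(u)=d\pi_0-(\Sigma+2a_1)/3, \tag{5}
$$
$$
S_N(Mu+u)=v_2(1-\pi_0)+v_1\pi_0+(\Sigma-4a_1)/3, \tag{6}
$$
$$
S_N(Au)=a_0+\Sigma/2-d(1-\pi_0). \tag{7}
$$

We use the following bounds for modified Bessel functions, valid for $z>0$:
$$
z+\frac12\le\frac{zI_0(z)}{I_1(z)}\le\frac12+\sqrt{z^2+\frac94},\qquad I_1(z)\le\frac{e^z}{\sqrt{2\pi z}} . \tag{8}
$$
The ratio bounds are due to Amos [3], and the last bound follows from $I_1\le I_{1/2}$.

**Lemma 4.** *Condition (3) implies, for every $N\ge0$,*
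$$
6(N+2)a_0+(N+6)\Sigma\ge16Na_1 \tag{9}
$$
*and $S_N(Mu+u)\ge0$.*

*Proof.* By linearity and continuity, assume that $N>0$ and that $\phi$ is the unit mass at $x>0$. With $z=2\sqrt{xN}$, put
$$
\Theta=e^Na_1=I_0(z),\qquad B=e^Na_0=2NI_1(z)/z .
$$

*Inequality (9) for $N\le4$.* The coefficients of $v_n\pi_{n-1}$ in $a_0$ and $a_1$ are $N/n$ and $1$. Its coefficient in $\Sigma$ is at least
$$
1+\frac{3(n-1)}{2N}+\frac{9(n-1)(n-2)}{4N^2}.
$$
Divide (9) by $6N$ and use $N^{-3}\ge N^{-2}/4$. It then suffices to check
$$
f_n(N)=\frac{N+2}n+\frac{n+3}{4N}+\frac{3(n-1)(5n-2)}{16N^2}\ge\frac52 .
$$
The arithmetic–geometric mean inequality gives $f_1\ge4$ and $f_2\ge1+\sqrt{5/2}$. Using also $N^{-2}\ge N^{-1}/4$, it gives $f_3\ge2/3+\sqrt{29/8}$. For $n\ge4$ the function $f_n$ decreases on $(0,4]$, and $f_n(4)\ge f_4(4)>2.57$.

*Inequality (9) for $N\ge4$.* Fix $x$ and differentiate in $N$. We have
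$$
B'=\Theta,\qquad \Theta'=xB/N,\qquad (e^N\Sigma)'=\tfrac23(e^N\Sigma-\Theta).
$$
Put
$$
D=e^N\Sigma-\frac{16N\Theta-6(N+2)B}{N+6},\qquad \varepsilon=\frac3{N+6},\qquad Z=\sqrt{z^2+\frac94}.
$$
By (8),
$$
\begin{aligned}
\frac{N+6}{12}\Big(D-\frac32D'\Big)&=\Big(2x+\frac N2+1-\varepsilon\Big)B-(2N+1-4\varepsilon)\Theta\\
&\ge\frac B{2N}\Big[\Big(Z-N-\frac12+2\varepsilon\Big)^2+3-8\varepsilon-4\varepsilon^2\Big].
\end{aligned}
$$
This is positive because $\varepsilon\le0.3$. So $e^{-2N/3}D$ decreases on $[4,\infty)$. Its limit is nonnegative because $D\ge-16I_0(2\sqrt{xN})$. Hence $D\ge0$, which is (9).

*The second assertion.* For $x\le2$ we have $a_1=\sum_k\pi_kx^k/k!\le\pi_0+x(1-\pi_0)$. Since $\Sigma\ge a_1$, expression (6) is nonnegative there.

The derivative of (6) in $x$ is $1-\pi_0-(a_0-\Sigma/2)$. We show that it is nonnegative for $x\ge2$. If $N\le1$, then
$$
a_0-\Sigma/2\le a_0-a_1/2\le N\pi_0\le1-\pi_0.
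$$
If $N\ge1$, use (8), (9), $z\ge\sqrt{8N}$ and $e^{z-N}(N+\frac52-z)\le e^{3/2}$ to get
$$
a_0-\frac\Sigma2\le\frac{4a_0}{N+6}\Big(N+\frac52-z\Big)\le\frac{e^{3/2}(8N)^{1/4}}{\sqrt{2\pi}\,(N+6)}<\frac12<1-\pi_0 .\qquad∎
$$

**Lemma 5.** *If (3) and (4) hold and $N$ attains the minimum defining $V(u)$, then $S_N(Au)\ge0$.*

*Proof.* By (7) we may assume $N>0$ and $d>0$. Normalize $v_0=1$, so that $d=r$. We must show
$$
G:=a_0+\Sigma/2\ge r(1-\pi_0).
$$
Put $r_0=\max\{N/2,\ 1+N/3\}$.

*Let $r\le r_0$.* At the minimum, $S_N+4\partial_NS_N=0$. By (5) this says $(\Sigma+8a_1)/3=1+r+3r\pi_0$. Hence (9) gives
$$
G\ge\frac N{N+2}(1+r+3r\pi_0).
$$
It is therefore enough to show $r\,(2-(4N+2)\pi_0)\le N$. This is clear for $N\ge6$. For $N<6$ it follows from
$$
(6-N)e^N\le4N^2+14N+6 .
$$
For $N\le4$ the last inequality holds because
$$
(6-N)e^N\le6+5N+2N^2+\frac{N^3}2+\frac{N^4}{12}+\frac{N^5}{120}\le6+14N+4N^2.
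$$
For $N\ge4$, concavity gives $(6-N)e^N\le55(N-2)<4N^2+14N+6$.

*Let $r\ge r_0$.* Let $G_0(r)$ be the value of $G$ for $v_n=r^n/n!$. By (4), $G\ge G_0(r)$, and $G_0(r)/r$ increases in $r$. Since $r_0\ge1$, it suffices to prove $G_0(r_0)+\pi_0\ge r_0$.

Put $z=2\sqrt{r_0N}$ and $y=\frac32\sqrt{r_0/N}>1$. The identities $\sum_{j\in\mathbb Z}y^jI_j(z)=e^{3r_0/2+2N/3}$ and $I_{-j}=I_j$ give
$$
G_0(r_0)+\pi_0=e^{-N}\Big(I_0(z)+\frac13\sum_{j\ge1}y^jI_j(z)\Big)\ge\frac16e^{3r_0/2-N/3}+\frac56e^{-N}I_0(z).
$$
Write $r_0=1+N/3+h$ with $h\ge0$. The right side is at least $Ee^{3h/2}+\frac56k$, where
$$
E=\tfrac16e^{3/2+N/6},\qquad k=e^{-N}I_0\big(\sqrt{4N+4N^2/3}\,\big).
$$
By (8),
$$
(\log k)'\ge-1+\frac{2+4N/3}{1/2+\sqrt{9/4+4N+4N^2/3}}\ge0 .
$$
For $N\le3$ we thus have $k\ge1$, and $E-N/3\ge e^2/6-1>1/6$. For $N\ge3$ we have $k\ge k(3)>6/5$, and $E\ge e^{5/2}N/36>N/3$. In both cases $E+\frac56k\ge1+N/3$. Finally, $Ee^{3h/2}\ge E+h$ because $E>2/3$. ∎

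**Theorem 1.** *Every schedule with $0<\rho<1$ satisfies $\beta\le\bar\beta$.*

*Proof.* Since $S_N\ge\min\{v_0,w\}$, the minimizing values of $N$ are bounded on bounded time intervals. So $V(u(t))$ is locally Lipschitz. For almost every $t$, its derivative is $e^{N/4}S_N(u'(t))$, where $N$ is any minimizer.

At a minimizer, $S_N(Fu)\ge-S_N(u)/4$ by (5). Lemmas 4 and 5 give $S_N(Mu)\ge-S_N(u)$ and $S_N(Au)\ge0$. Thus $V'\ge-(\nu/4+\mu_2)V$. Since $V(u(0))=1$,
$$
\|u(t)\|_{3/2}\ge S_0(u(t))\ge\exp\Big(-\frac14\int_0^t(\mu_1+3\mu_2)\,d\tau\Big). \tag{10}
$$
Suppose $\beta>\kappa$. Lemma 2 gives $\psi(\delta_*)>\kappa\ge\mu_*/4$, so $\delta_*>2$. Lemma 1 then gives $\|u(t)\|_{\delta_*}=o(e^{-\kappa t})$, contrary to (10). The other two terms of (1) come from Lemma 2. ∎

## 4 The case of light or heavy load

First consider arrivals followed by fast service, acting on a nonnegative $u$ with $\|u\|_\delta=1$. After $e^{XA}$, both $v_0$ and $w$ are at most $(1+X)e^{-X}$, and $e^{NF}$ preserves this bound. Estimating the other coordinates by weighted column sums, we get
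$$
\|e^{NF}e^{XA}\|_\delta\le2(1+X)e^{-X}+e^{(\delta-1)X-(1-1/\delta)N}. \tag{11}
$$

Next let $\mu_1=\mu_2=1$ and let $\lambda=\ell$ be constant. We need two choices of parameters:

(i) $\ell=0$ and $1\le\delta\le2$;

(ii) $\ell=2s(1-2s)$ and $\delta=1/s$, where $1/3\le s\le1/2$.

The coordinates $v_n$ now form a closed system. Give them the weights $2,\delta,\delta^2,\dots$. Every weighted column sum equals $-\psi(\delta)$ except the first. The first is no larger, because $2/\delta+\ell\delta/2\ge1$ in both cases. The coordinate $w$ has its own decay rate $1+\ell\ge\psi(\delta)$. Hence
$$
\|e^{t(\ell A+M)}\|_\delta\le C(1+t)\,e^{-[2(1-1/\delta)-\ell(\delta-1)]t}. \tag{12}
$$

Define the *three-phase schedule* by giving $(\lambda,\mu_1,\mu_2)$ the values
$$
(3\lambda_*,0,0),\qquad(0,3\nu_*,0),\qquad(0,3\mu_{2*},3\mu_{2*})
$$
on the consecutive thirds of the period. Then $U(T,0)=e^{\mu_{2*}TM}e^{\nu_*TF}e^{\lambda_*TA}$. By (11) and (12), for $1\le\delta\le2$,
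$$
\|U(T,0)\|_\delta\le C(1+T)^2\exp\Big(-T\min\big\{\lambda_*+2\mu_{2*}(1-1/\delta),\ \psi(\delta)\big\}\Big). \tag{13}
$$
If $\rho\le\eta/4$, take $\delta=2$, and the minimum is $\lambda_*+\mu_{2*}$. If $\rho\ge1/4$, take $\delta=\delta_*$. The minimum is then $\psi(\delta_*)$, since $\psi(\delta_*)=\lambda_*(\delta_*-1)^2\le\lambda_*$. Together with Theorem 1, this proves the following.

**Theorem 2.** *Fix means with $0<\rho\le\eta/4$ or $1/4\le\rho<1$. The three-phase schedule has rate $\beta=\bar\beta-O(T^{-1}\log T)$ as $T\to\infty$.*

## 5 The case of intermediate load

Here we add phases of type (ii) with gradually increasing load. For a vector of means $\mathbf m=(\lambda_*,\nu_*,\mu_*)$, let $b_\delta(\mathbf m)$ be the supremum of $-T^{-1}\log\|U(T,0)\|_\delta$ over all schedules with these means. It is finite, and the supremum of $\beta$ over these schedules is at least $b_\delta$. By Lemma 1,
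$$
b_\delta\ge\min\{b_{\delta'},\psi(\delta)\}\qquad\text{for all }\delta,\delta'\ge1 . \tag{14}
$$

A change of time shows that $b_\delta$ is positively homogeneous. It is also superadditive. To see this, take schedules with periods $T_1,T_2$ and means $\mathbf m_1,\mathbf m_2$, and run $\lfloor L/T_i\rfloor$ periods of each in turn. Add one constant phase of bounded size to make the integrated intensities exactly $L(\mathbf m_1+\mathbf m_2)$. Rescale time to period $L$ and let $L\to\infty$. In particular, $b_\delta$ is concave, and so continuous in the interior of its domain.

Call $\mathbf m$ *good* if $b_\delta(\mathbf m)\ge\psi(\delta)$ for every $\delta\ge1$. By (14), it is enough to check this at $\delta_*$. By (13), all vectors with $1/4\le\rho<1$ are good.

The function $\psi$ is linear in the means. So (12) and superadditivity give the following step.

(S) *If $\mathbf m$ is good or zero, $h\ge0$ and $1/3\le s\le1/2$, then $\mathbf m+h\,(s(1-2s),0,1)$ satisfies $b_{1/s}\ge\psi(1/s)$. If its load is $s^2$, it is good.*

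**Lemma 6.** *If $1/3<s<1/2$, $c>0$ and $\nu_*\le c(6s-2)^{2/3}$, then $(s^2c,\nu_*,c)$ is good.*

*Proof.* Take a uniform partition $1/2=s_0>\dots>s_k=s$. Step (S) with parameter $s_i$ leads from $(s_{i-1}^2c_{i-1},\nu_*,c_{i-1})$ to $(s_i^2c_i,\nu_*,c_i)$, provided that
$$
\frac{c_i}{c_{i-1}}=1+\frac{s_{i-1}^2-s_i^2}{s_i(3s_i-1)} .
$$
As $k\to\infty$,
$$
\frac{c_k}{c_0}\to\exp\int_s^{1/2}\frac{2\,d\sigma}{3\sigma-1}=(6s-2)^{-2/3}.
$$
Set $c_k=c$. If the assumed bound on $\nu_*$ is strict, then $c_0\ge\nu_*$ for large $k$. The starting vector is then admissible, and it is good because its load is $1/4$. The case of equality follows by continuity. ∎

**Theorem 3.** *Fix means with $0<\rho<1$, and let $\beta^+$ be the supremum of $\beta$ over all schedules with these means. Put*
$$
\rho_c=\Big(\frac{2+\eta^{3/2}}6\Big)^2 .
$$
*If $\rho\le\eta/4$ or $\rho\ge\rho_c$, then $\beta^+=\bar\beta$. Otherwise $0.95\,\bar\beta\le\beta^+\le\bar\beta$.*

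*Proof.* Normalize $\mu_*=1$. The equality follows from Theorems 1 and 2 and from Lemma 6 with $s=\sqrt\rho$. The remaining endpoint $\eta=0$, $\rho=1/9$ is (S) with $\mathbf m=0$ and $s=1/3$.

Let $\eta/4<\rho<\rho_c$. The function $s[1-2s+\frac\eta2(6s-2)^{1/3}]$ equals $\rho_c$ at $s=\sqrt{\rho_c}$ and $\eta/4$ at $s=1/2$. Choose $s$ between these points at which it equals $\rho$. With $c=\eta(6s-2)^{-2/3}\le1$,
$$
(\rho,\eta,1)=(s^2c,\eta,c)+(1-c)\,(s(1-2s),0,1).
$$
Lemma 6 and (S) give
$$
\beta^+\ge(1-s)\Big(1-\frac\rho s\Big)=(1-\sqrt\rho)^2-\frac{(s-\sqrt\rho)^2}s . \tag{15}
$$
Since $(6s-2)^{1/3}\le2s$ and $\kappa=\frac12-\frac\eta4$, this is at least $4s(1-s)\kappa$. That exceeds $0.95\kappa$ if $s\ge0.39$.

If $s\le0.39$, then $s(1-2s)\le\rho\le s^2$ gives $0.292\le\sqrt\rho\le s$. Hence
$$
\frac{(s-\sqrt\rho)^2}{s(1-\sqrt\rho)^2}\le\frac{0.098^2}{0.39\cdot0.708^2}<0.05,
$$
and (15) exceeds $0.95(1-\sqrt\rho)^2$. ∎

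**Corollary.** *Fix $\mu_{1*}\ge\mu_{2*}\ge0$ with $\mu_{1*}>0$. Over all schedules with these mean service intensities and $0<\lambda_*<\mu_*$,*
$$
\sup\beta=\frac{\mu_{1*}+3\mu_{2*}}4 .
$$

*Proof.* The upper bound is Theorem 1. If $\eta>0$, apply Theorem 2 with $\lambda_*=\nu_*/4$. If $\eta=0$, let $s\uparrow1/2$ in (15). ∎

**Remark 1.** The exact value of $\beta^+$ for $\eta/4<\rho<\rho_c$ is not found here. This interval shrinks quickly as the processors become more unequal. For $\mu_{1*}=9\mu_{2*}$ it is contained in $(0.2,\,0.205)$.

## 6 Examples

For comparison, let the intensities be constant with $\lambda>0$. For a nonnegative solution of (2), the quantity $y=w+\lambda v_0/(\lambda+\nu)$ satisfies $y'\ge-\mu_2y-\lambda^2w/(\lambda+\nu)$. So the homogeneous model has
$$
\beta\le\mu_2+\frac{\lambda^2}{\lambda+\nu}. \tag{16}
$$

**Example 1.** The three examples of [9] have loads $1/4$, $3/4$ and $8/11$, and the exponents stated there are $1-\epsilon$, $0.07$ and $0.2$. The corresponding values of $\bar\beta$ are $1$, $7-4\sqrt3\approx0.072$ and $(\sqrt{11}-\sqrt8)^2\approx0.238$. By Theorem 1, no choice of weights and no other schedule with the same means can exceed these values.

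**Example 2.** Let $\lambda_*=\varepsilon\le1/4$, $\mu_{1*}=1$ and $\mu_{2*}=0$. By (13), a three-phase schedule with large $T$ has $\|U(T,0)\|_2<e^{-\varepsilon T/2}$.

By continuity, this persists if we set $\mu_2(t)=\chi\mu_1(t)$ with a sufficiently small $\chi\in(0,\varepsilon^2]$. The periodic model then has rate at least $\varepsilon/2$. By (16), the averaged model has rate at most $2\varepsilon^2$. Thus periodic terms can increase the rate by an arbitrarily large factor, even for the proportional service intensities considered in [9].

**Example 3.** Let $\lambda_*=2$, $\mu_{1*}=9$ and $\mu_{2*}=1$. Constant intensities give a rate of at most $1.4$. The rate of the three-phase schedule tends to $3$ as $T\to\infty$. By the Corollary, no stable arrival stream allows a larger rate for these mean service intensities.

Now interchange the two service phases, so that $U(T,0)=e^{8TF}e^{TM}e^{2TA}$. Start from the unit vector of $v_0$. After $e^{tM}e^{2TA}$, the coordinate $v_2$ is the probability that the difference of independent Poisson variables with means $2T$ and $2t$ equals $2$. By the local limit theorem, this is at least $cT^{-1/2}$ for $T-1\le t\le T$ and large $T$.

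Hence $w\ge c'T^{-1/2}$ after the second phase, and $v_0\ge c''T^{-1/2}$ after the third. Iterating over periods gives $\beta=O(T^{-1}\log T)$. So as $T\to\infty$ the same three phases give a rate tending to the largest possible value in one order, and to zero in the other.
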